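\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newcommand{\Hom}{\mathsf{hom}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sP}{\#\mathrm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Exact learning of graph parameters:\\ The case of partition functions with mixed signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labai and Makowsky left open whether the partition function of a weighted graph $H$ can be learned exactly when $H$ has nontrivial automorphisms. We treat all weighted graphs with positive rational vertex weights and rational edge weights of arbitrary sign. If $H$ has at most $q$ vertices and $L$-bit weights, a deterministic Turing machine learns its partition function from value queries alone in time $q^{O(\log q)}L^{O(1)}$. Nothing is assumed about the automorphisms, the rank or the zero pattern of $H$. The proof uses hardness as a resource: either $H$ has a special form which can be read off directly, or the teacher can be made to solve $\sP$-complete problems for the learner.
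\end{abstract}

\section{Introduction}

A graph parameter assigns a number to every finite graph, with isomorphic graphs receiving the same number. Labai and Makowsky \cite{LM} proposed to learn such parameters by questioning a teacher. They considered partition functions of rigid weighted graphs, and left the general case open. We give a quasi-polynomial algorithm for all partition functions with rational weights.

\subsection{Exact learning}

The model is that of Angluin \cite{Ang}, adapted as in \cite{LM}. A \emph{value query} names a graph $G$ and is answered by $f(G)$, where $f$ is the target. An \emph{equivalence query} names a weighted graph and is answered by acceptance or by a counterexample. Our learner is a Turing machine, and it is charged for writing down its queries. Query graphs may have parallel edges but no loops.

\subsection{Partition functions with mixed signs}

As in Freedman, Lov\'asz and Schrijver \cite{FLS}, a \emph{weighted graph} $H$ consists of a finite set $V$, positive vertex weights $\alpha_x$, and a symmetric real matrix $\beta$. Its \emph{partition function} is
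\[
\Hom(G,H)=\sum_{\phi:V(G)\to V}\alpha_\phi\prod_{uv\in E(G)}\beta(\phi_u,\phi_v),
\qquad \alpha_\phi=\prod_v\alpha_{\phi_v}.
\]
Vertices with equal rows in $\beta$ are \emph{twins}. Merging them does not change the function, so we take targets to be twin-free.

Lov\'asz \cite{Lov67,Lov06} proved that a twin-free $H$ is determined by its partition function, and Cai and Govorov \cite{CG} extended this to all fields of characteristic zero. These proofs use exponentially many values. Chen, Flum, Liu and Xun \cite{CFLX} identify an unweighted graph with three adaptive queries, in superpolynomial time. The algorithm of \cite{LM} addresses rigid targets.\footnote{We do not rely on \cite{LM} even in the rigid case. Lemma 18 of its arXiv version asserts that every counterexample contributes a linearly independent row of the connection matrix. If the target is an asymmetric tree and the first graph is $K_1$, then the triangle is a counterexample to the first hypothesis, and its row is zero.} The dichotomy theorems for partition functions \cite{DG,BG,GGJT} also extract information from value queries, by interpolation. There $H$ is fixed, and the exponent of the running time depends on it.

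Signs are a difficulty of their own. For $\beta=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and unit vertex weights, the partition function is computable in polynomial time \cite{GGJT}. Restricting the sum to maps that give every edge a positive sign would count independent sets. So a learner cannot expect to prescribe many signs at once, although it has to learn them all.

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $H$ be a twin-free weighted graph with at most $q$ vertices, whose weights are rationals of at most $L$ bits. Given $q$, $L$ and value queries for $\Hom(-,H)$, a deterministic algorithm outputs a weighted graph isomorphic to $H$ in time $q^{O(\log q)}L^{O(1)}$.
\end{theorem}

\begin{remark}
With equivalence queries the bounds need not be given. Interleave the runs in which $q$ and $L$ are powers of two, submit each output, and ignore the counterexamples.
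\end{remark}

\begin{algorithm}[h]
\caption{Learning a partition function}\label{alg}
\begin{algorithmic}[1]
\State Find the sets of vertex weights and of edge weights
\If{$H$ is flat} \State \Return \textsf{read components} \EndIf
\State $\mathcal V=$ the set of all candidates \Comment{stored implicitly}
\While{$\mathcal V$ has two non-isomorphic members}
 \State $F=\textsf{choose question}(\mathcal V)$
 \State $v=\textsf{evaluate probe}(F)$
 \State Remove from $\mathcal V$ the candidates on which $F\neq v$
\EndWhile
\State \Return a member of $\mathcal V$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} rests on three facts. First, unless $H$ has a special form which we call flat, value queries simulate a $\sP$ oracle with overhead polynomial in $q$ and $L$. Second, with this oracle the learner can evaluate \emph{probes}, which are sums in which absolute values, but not signs, may be constrained at will. Third, quasi-polynomially many probes, read modulo one prime, identify $H$. The third fact needs only an existence proof, because the $\sP$ oracle can find good probes.

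We use several known tools: modulus amplification \cite{Toda,BT}, polynomials that compute disjunctions over a finite field \cite{Raz,Smo}, and the shrinking of a set of candidates with the help of an oracle \cite{BCGKT}. Flatness is modeled on the rank-one and Hadamard conditions of \cite{BG,GGJT}.

\paragraph*{Organization}
Section \ref{sec:pre} introduces gadgets, flat targets and probes. Section \ref{sec:alg} describes the subroutines, and Section \ref{sec:valid} proves the three facts and Theorem \ref{th:main}. Open questions are in Section \ref{sec:conc}, and three auxiliary proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

We assume $q\ge2$. A polynomial bound may always depend on $q$ and $L$ in addition to the quantities named.

\subsection{Gadgets}

A \emph{gadget} is a graph in which some vertices are labeled by variables $\bar x$. It defines a function $g(\bar x)$ of vertices of $H$: sum over the images of the unlabeled vertices, omitting the weights of the labeled ones. Products of gadgets are gadgets, and so is $\sum_y\alpha_y g(\bar x,y)$. The number $\sum_{\bar x}\alpha_{\bar x}g(\bar x)$ costs one value query. An example is the inner product of rows,
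\[
\ip{x,y}=\sum_z\alpha_z\beta(x,z)\beta(y,z).
\]
Given gadgets $g_1,\dots,g_m$ in variables $(\bar x,\bar y)$, the \emph{profile} of $\bar x$ records, for each vector $v$, the total weight of the $\bar y$ with $(g_1,\dots,g_m)(\bar x,\bar y)=v$.

\begin{lemma}\label{lem:profile}
Suppose there are $j$ variables in all. In time polynomial in $q^j$ and the total size of the gadgets, we can find all profiles that occur. For each we obtain the total weight of the $\bar x$ that have it, and their indicator function as a linear combination of gadgets.
\end{lemma}

The proof is in Appendix \ref{app}. The lemma gives the set of edge weights. It also gives the set of vertex weights, since $\alpha_x$ is the weight of the $y$ with $\ip{x,x}=\ip{x,y}=\ip{y,y}$. In particular we find the weight of the vertex with a zero row, if there is one. Among connected graphs this vertex affects only $K_1$, so we set it aside. After rescaling, \emph{we assume that all weights are integers and that no row is zero}. A \emph{candidate} is a twin-free weighted graph with at most $q$ vertices and no zero row, whose weights come from the two known sets. There are $2^{q^{O(1)}}$ candidates.

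Put $E_e(u)=1-(1-u^e)^e$. For a prime $r$ and an integer $u$, Fermat's theorem gives
\begin{equation}\label{eq:amp}
E_e(u^{r-1})\equiv[\,r\nmid u\,]\pmod{r^e},
\end{equation}
where brackets denote an indicator.

\begin{lemma}\label{lem:residue}
For gadgets $g,w$, a prime $r$ and a residue $c$, the sum of $\alpha_\phi g(\phi)$ over all $\phi$ with $w(\phi)\equiv c\pmod r$ can be computed in time polynomial in $r$ and the sizes of $g$ and $w$.
\end{lemma}

\begin{proof}
Choose $e$ so that $r^e>2\sum_\phi\alpha_\phi|g(\phi)|$. By \eqref{eq:amp}, the required integer is congruent modulo $r^e$ to $\sum_\phi\alpha_\phi g\,(1-E_e((w-c)^{r-1}))$. This is a combination of the queries $\sum_\phi\alpha_\phi gw^j$ with $j\le re^2$.
\end{proof}

\subsection{Flat targets}

Let $R(x,y)$ be a symmetric nonnegative gadget without zero rows. Let $R^*$ be the path made of $2q$ copies of $R$. Then $R^*(x,y)>0$ exactly when $x$ and $y$ are joined by a walk of even length in the support of $R$. The classes of this relation are the \emph{blocks} of $R$.

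Cutting the path in the middle shows that $R^*$ is the Gram matrix of vectors indexed by $V$. These vectors satisfy the same linear relations as the rows of $R$, because a real symmetric matrix has the same kernel as its powers.

We call $H$ \emph{flat} if for both $R_1(x,y)=\beta(x,y)^2$ and $R_2(x,y)=\ip{x,y}^2$, any two rows in the same block are proportional. Proportionality is equality in the Cauchy--Schwarz inequality for $R^*$, so Lemma \ref{lem:profile} decides flatness. The blocks of $R_1$ are called \emph{sides}. A bipartite component of $H$ has two sides, opposite to each other. Any other component is a single side, opposite to itself.

\subsection{Signed rows and probes}

Identify each vertex with its row, and put $X=V\cup(-V)$ and $\alpha_x=0$ for $x\in X\setminus V$. Define
\[
a(x)=\alpha_x+\alpha_{-x},\qquad o(x)=\alpha_x-\alpha_{-x}.
\]
Gadgets extend to arguments in $X$: negating an argument multiplies the value by $(-1)^d$, where $d$ is the degree of its vertex. Since $\alpha=(a+o)/2$, the structure $(X,\beta,a,o)$ determines $H$. A \emph{cell} is a maximal set of elements of $X$ whose entries have the same absolute values, coordinate by coordinate.

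Let $k$ be the least odd integer with $k\ge\log_2q$. The \emph{basic gadgets} are $\beta(x,y)$, $\ip{x,y}$, $N=R_1^*$, and
\[
\ip{x;u_1,\dots,u_k}=\sum_{z\in V}\alpha_z\beta(x,z)\prod_{i=1}^k\beta(u_i,z),
\qquad
M(x,y)=\sum_{\bar u\in V^k}\alpha_{\bar u}\ip{x;\bar u}^2\ip{y;\bar u}^2 .
\]
Note that $N(x,x)=N(x,y)=N(y,y)$ if and only if $x$ and $y$ lie in the same cell.

Fix a prime $p>q^{C\log_2 q}$, for a sufficiently large absolute constant $C$, modulo which the possible values of $a$ and $o$ in candidates stay distinct. Only polynomially many primes fail this condition, so we can take $p\le q^{O(\log q)}L^{O(1)}$.

A \emph{probe} with free variables $\bar x$ is an expression
\begin{equation}\label{eq:probe}
F(\bar x)=\sum_{\bar z\in X^n}\omega\cdot\prod_{t=1}^m\sgn(g_t)\cdot h(|g_1|,\dots,|g_m|)\pmod p .
\end{equation}
Here each $g_t$ is a basic gadget applied to some of the variables $\bar x,\bar z$, and $\omega$ is a product of factors $a(v)$ and $o(v)$ for variables $v$. The function $h$ has the form $h(\bar v)=\sum_w c(\bar v,w)$, where $w$ ranges over bit strings of a given length and $c$ is a circuit with integer output. The size of a probe is the length of its description. It is \emph{closed} if $\bar x$ is empty.

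Products of probes are probes, and so are sums over a free variable. A probe is even or odd in each variable. A \emph{visible condition} states that certain basic gadgets are nonzero and that their absolute values pass a test given by a circuit. Its indicator is a probe: list each gadget twice, and use $\sgn0=0$. Another probe is
\[
\delta(x,y)=\sgn\ip{x,y}\cdot\big[\,|\ip{x,y}|=\ip{x,x}=\ip{y,y}\,\big],
\]
which is $\pm1$ if $y=\pm x$ and $0$ otherwise.

\section{The learning algorithm in detail}\label{sec:alg}

\paragraph*{Reading the components of a flat target}
In a flat target, the vertices of a component are told apart by their edge weights to $O(\log q)$ suitable vertices. The function \textsf{read components} computes the profiles of all tuples of this length.

\begin{prop}\label{prop:flat}
A flat target can be learned in time $q^{O(\log q)}L^{O(1)}$.
\end{prop}

The proof is in Appendix \ref{app}. For all other targets the learner has a $\sP$ oracle, simulated by Theorem \ref{th:oracle} below.

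\paragraph*{Choosing a question}
We use this subroutine twice, so we describe it in general. Candidates and questions are bit strings of length $n$, and candidates can be recognized in time polynomial in $n$. The answer of a candidate $H'$ to a question $y$ is $\sum_{w\in\{0,1\}^n}c(H',y,w)$ modulo a given prime $r\le n$, where $c$ is a circuit of size polynomial in $n$. Two candidates are \emph{distinguishable} if they answer some question differently.

Let $\mathcal V$ be the set of candidates consistent with the answers so far. Let $\operatorname{sep}(y)$ count the ordered pairs from $\mathcal V$ that answer $y$ differently. The function \textsf{choose question} fixes $y$ bit by bit, each time keeping the half in which $\sum_y\operatorname{sep}(y)^n$ is larger.

\begin{lemma}\label{lem:select}
Suppose that in every set of candidates, some question separates at least a fraction $1/n$ of the distinguishable pairs. Then, with a $\sP$ oracle, $O(n^2)$ questions and time polynomial in $n$, we find a candidate that is not distinguishable from the target.
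\end{lemma}

This too is proved in Appendix \ref{app}.

\paragraph*{Evaluating a probe}
A probe may stand for exponentially many value queries. The function \textsf{evaluate probe} encodes the joint distribution of the $|g_t|$ in a polynomial of low degree, whose values come from Lemma \ref{lem:residue}. It uses Lemma \ref{lem:select} to find a candidate with the same polynomial, and evaluates the probe on that candidate.

\section{Validity and complexity}\label{sec:valid}

Theorem \ref{th:main} will follow from Proposition \ref{prop:flat}, Lemma \ref{lem:select} and the next three statements.

\begin{theorem}\label{th:oracle}
If $H$ is not flat, then the independent sets of any graph can be counted in polynomial time using value queries.
\end{theorem}

This problem is $\sP$-complete \cite{PB}, so Theorem \ref{th:oracle} provides a $\sP$ oracle.

\begin{theorem}\label{th:eval}
With value queries and a $\sP$ oracle, a closed probe can be evaluated on $H$ in time polynomial in its size and $p$.
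\end{theorem}

\begin{theorem}\label{th:tree}
There are a number $Q$, polynomial in $p$, and a decision tree of depth at most $Q$ asking closed probes of size at most $Q$, such that candidates reaching the same leaf are isomorphic.
\end{theorem}

\subsection{The teacher as a counting oracle -- proof of Theorem \ref{th:oracle}}

Let $P=R^*$, where $R\in\{R_1,R_2\}$ violates flatness. Write $y\parallel z$ if the rows of $y$ and $z$ in $R$ are proportional, and let $b(y)$ be the weight of the $\parallel$-class of $y$. For a vertex $s$ with block $D$, and $y,z\in D$, put
\[
\lambda(y,z)=\frac{P(y,z)P(s,s)}{P(y,s)P(s,z)}>0 .
\]
This is a Gram matrix which depends only on the classes of $y$ and $z$. We have $\lambda(s,z)=1$, and $\lambda(z,z)>1$ unless $z\parallel s$. Moreover, $\lambda(y,y)=\lambda(y,z)=\lambda(z,z)$ implies $y\parallel z$.

Compute the profiles of pairs $(s,t)$ for the six values of $P$ on $s,t,z$. They reveal all values of $\lambda$, and all sums $\sum_{z\in D}\alpha_z\lambda(t,z)$. Choose a prime $r$ of polynomial size such that these sums and the nonzero values of $P$ are units modulo $r$, and reduction modulo $r$ is injective on the set of values of $\lambda$, $\lambda^{-1}$ and $\lambda^2$. Let $\chi$ be a character of $\F_r^*$ of order $r-1$, with $\chi(0)=0$.

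\paragraph*{Making one class dominant}
Among the vertices in blocks with at least two classes, consider those $s$ that maximize $b(s)$. Let $A\le qb(s)$ be the weight of $D$. For an integer $I$ to be chosen, put
\[
\Gamma(y)=\sum_{z\in D}\alpha_z\chi(\lambda(y,z)),\qquad
\epsilon_y=\frac{b(y)}{b(s)}\left|\frac{\Gamma(y)}A\right|^{2I}.
\]
The ring homomorphism to $\F_r$ that sends $\chi(c)$ to $c$ shows that $\Gamma(y)\neq0$. Taking the norm gives $|\Gamma(y)|\ge A^{-r}$.

For $y\nparallel s$, the classes of $s$ and $y$ contribute different roots of unity to $\Gamma(y)$. Hence $A^2-|\Gamma(y)|^2\ge b(s)b(y)/r^2$. With $u=b(y)/b(s)$ we get
\[
\epsilon_y\le u\,e^{-Iu/(qr)^2}\le(qr)^2/I .
\]
The profile of $(s,t)$ determines $\epsilon_t$. Among pairs with $s$ as above, $t\in D$ and $t\nparallel s$, fix a profile for which $\epsilon=\epsilon_t$ is at least half the maximum. For every pair with this profile, $\epsilon_z\le2\epsilon$ for all $z\in D$ with $z\nparallel s$. Put $\mu=\lambda(t,t)$ and $\xi(y)=\lambda(y,t)\bmod r$.

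\paragraph*{Rewarding a condition}
Consider a condition $\prod_i\xi(y_i)\in U$ on one or two variables in $D$, where $U\subseteq\F_r^*$. Put
\[
v(\bar y,z)=\Big(\prod_i\lambda(y_i,z),\ \lambda(t,z),\ \lambda(z,z)\Big)\in(\F_r^*)^3 .
\]
This is the identity element exactly when $z\parallel s$. For each character $\psi$ of $(\F_r^*)^3$ let
\[
Z_\psi(\bar y)=\frac1{b(s)}\sum_{z\in D}\alpha_z\left|\frac{\Gamma(z)}A\right|^{2I}\psi(v(\bar y,z))
=1+{\sum_z}'\epsilon_z\,\psi(v(\bar y,z)),
\]
where $\sum'$ runs over representatives of the classes other than that of $s$.

Let $\Theta$ be the indicator of the triples $(u,\mu,\mu)$ with $u\in U$ and of their inverses. It is invariant under inversion, so $\Theta=\sum_\psi c_\psi\operatorname{Re}\psi$ with real $|c_\psi|\le1$. By the choice of $r$, and since $\lambda(z,z)\ge1>\mu^{-1}$, the value $\Theta(v(\bar y,z))$ is $1$ exactly when $z\parallel t$ and the condition holds.

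Take nonnegative integers $e_\psi$ within $2$ of $J(1+c_\psi)$, for an integer $J$ to be chosen. The sum of all characters vanishes away from the identity. So for small $q\epsilon$,
\begin{equation}\label{eq:reward}
\log\prod_\psi|Z_\psi(\bar y)|^{2e_\psi}
=2J\epsilon\,[\text{the condition holds}]+O(qr^3\epsilon)+O(Jq^2r^3\epsilon^2).
\end{equation}

\paragraph*{Counting}
Given a graph on $n$ vertices, take variables $y_i,y_i'\in D$ for each vertex $i$. Impose the conditions
\[
\xi(y_i)\in\{1,\mu\},\qquad \xi(y_i)\xi(y_i')=\mu,\qquad \xi(y_i)\xi(y_j)\neq\mu^2\ \text{ for each edge }ij .
\]
The assignments satisfying all of them have total weight $(w_1w_\mu)^n$ times the number of independent sets. Here $w_c$ is the weight of $\xi^{-1}(c)$. Both $w_1$ and $w_\mu$ are positive, and the profile determines them.

Let $m$ be the number of conditions, and let $W$ be the product of their $m$ products from \eqref{eq:reward}. Choose $J$ to be a large constant times $mqr^3$. Then choose $I$, of polynomial size, so that $Jm^2q^2r^3\epsilon$ is below a small constant. Now $(W-1)/(2J\epsilon)$ is within $1/4$ of the number of satisfied conditions. For any $B$, a Bernstein polynomial for the step at $m-\frac12$ therefore gives a polynomial in $W$, of degree $O(m^2B)$, that is within $2^{-B}$ of the indicator that all conditions hold. By the lower bound on $|\Gamma|$, polynomially many bits of its coefficients suffice.

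It remains to sum the powers $W^j$, with weights $\alpha$, over all assignments and all pairs $(s,t)$ of the fixed profile. Expand the sums in $Z_\psi$ and $\Gamma$, reading exponents modulo $r-1$. Include a factor $P(s,z)^{r-1}$ for each variable $z$, which confines it to $D$. Up to a known constant the result is
\[
\sum_\phi\alpha_\phi\,[(s,t)\text{ has the fixed profile}]\,\chi(w(\phi))
\]
for a single gadget $w$ of polynomial size. Lemmas \ref{lem:profile} and \ref{lem:residue} compute this to any polynomial number of bits. For a suitable polynomial $B$, division by the known weights and rounding give the number of independent sets. \qed

\subsection{From value queries to probes -- proof of Theorem \ref{th:eval}}

\paragraph*{Returning to $V$}
We compute the integer in \eqref{eq:probe} exactly. If the summand is odd in some variable, the sum is $0$. Otherwise it is $2^n$ times the sum over $V^n$ in which a value $x$ of a variable carries the weight $\alpha_x/a(x)$.

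Replace each factor $o(x)$ by $\sum_z\alpha_z\delta(x,z)$. To avoid loops, replace each occurrence of $\beta(x,x)$ by $\beta(x,z)$, where a new variable $z$ is summed with weight $\alpha_z\delta(x,z)/a(x)$. The values of $\ip{\cdot,\cdot}$ are known, so interpolation recovers $a(x)$ from $\ip{x,x}$ and the positive gadgets
\[
\sum_z\alpha_z\ip{x,z}^{2i}\ip{z,z}^j,\qquad 1\le i,j\le q^2 .
\]
We add these to the list of the $g_t$ and absorb all powers of $a$ into $h$, clearing denominators.

Let $\Lambda$ be the set of nonzero absolute values of the $g_t$. Lemma \ref{lem:profile} finds it in time polynomial in $p$. Our task is now to compute $\sum_{v\in\Lambda^m}\Sigma(v)h(v)$, where
\[
\Sigma(v)=\sum_{\phi:\ |g_t(\phi)|=v_t\text{ for all }t}\alpha_\phi\prod_t\sgn g_t(\phi).
\]

\paragraph*{Choosing primes}
Put $d=m|\Lambda|$. We need primes $r$ and $\ell$ such that $\ell\mid r-1$, $\ell>2d$, neither divides an element of $\Lambda$, and $v\mapsto\ind(v^2)$ is injective on $\Lambda$. Here $\ind:\F_r^*\to\F_\ell$ is a surjective homomorphism.

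We use the following theorem of Fouvry \cite{Fou}, in the manner of \cite{AKS}. There is $c>0$ such that, for all large $x$, at least $cx/\log x$ primes $r\le x$ have a prime factor $\ell>x^{2/3}$ in $r-1$.

If injectivity fails for such an $r$, then $r$ divides $v^{2j}-v'^{2j}$ for some distinct $v,v'\in\Lambda$ and $j\le x^{1/3}$. Each $\ell$ belongs to at most $x^{1/3}$ primes $r$. So if the elements of $\Lambda$ have at most $B$ bits, only $O(|\Lambda|^2Bx^{2/3})$ primes $r$ are unsuitable. For a polynomially large $x$, a search yields enough distinct $\ell$ for Chinese remaindering. It suffices to work modulo one of them.

\paragraph*{Finding a substitute for the target}
Consider the candidates in which all nonzero $|g_t|$ lie in $\Lambda$. To each we attach the polynomial
\[
\Pi(c_0,\dots,c_m)=\sum_{v\in\Lambda^m}\Sigma(v)\,v_1\cdots v_m\Big(c_0+\sum_tc_t\ind(v_t^2)\Big)^d
\]
over $\F_\ell$. Since $d<\ell$, its coefficients give all moments of total degree at most $d$ of the numbers $\ind(v_t^2)$. Interpolation in each coordinate shows that $\Pi$ determines $\Sigma$ modulo $\ell$.

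For the target we can evaluate $\Pi$ at any point, by Lemma \ref{lem:residue} with $g=\prod_t g_t$ and $w=\prod_t g_t^{2c_t}$. Regard these points as questions. By the Schwartz--Zippel lemma, a random point separates two different polynomials with probability at least $1/2$. So Lemma \ref{lem:select} finds a candidate with the same $\Pi$ as the target. We compute $\sum_v\Sigma(v)h(v)$ for this candidate with the $\sP$ oracle. \qed

\subsection{Few probes suffice -- proof of Theorem \ref{th:tree}}

In this subsection computation is free. A \emph{strategy with constants} $\bar c$ adaptively asks for values $F(\bar c)$ of probes, and then gives an output. The candidate and the tuple $\bar c$ over $X$ are hidden from it. The strategy is \emph{short} if the number and the sizes of its probes are polynomial in $p$. All tuples of constants will have length $q^{O(1)}$. We first show how to remove two kinds of constants.

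\paragraph*{Removing a few constants}

\begin{lemma}\label{lem:few}
Let a short strategy have constants $(\bar c,\bar x)$, where $\bar x$ is an arbitrary tuple of a given length at most $2k+2$. Then a short strategy with constants $\bar c$ finds every output that occurs, and the number of tuples $\bar x$ that produce it.
\end{lemma}

\begin{proof}
There are fewer than $p$ tuples $\bar x$. Partition them by the values of the probes $F_1,\dots,F_{t-1}$ considered so far. Assume that we know the value vectors of the parts. Then we can select fewer than $p$ monomials in these probes, with exponents below $p$, which span the indicators of the parts.

For a new probe $F_t$, ask for the sum over $\bar x$ of each selected monomial times each $F_t^j$, $0\le j<p$. This gives the number of tuples in each part with each value of $F_t$. It is given modulo $p$, and hence exactly. In this way we follow all runs of the strategy at once.
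\end{proof}

\paragraph*{Removing a listing}
Let $B_1,\dots,B_s\subseteq X$, with $s\le8q$, be defined by visible conditions with constants $\bar c$. The sets may overlap. Let $P\in\{N,M\}$ be nonzero on each $B_j\times B_j$, and write $y\sim y'$ if $P(y,y)=P(y,y')=P(y',y')$. A \emph{listing} is a tuple consisting of one representative of each class of $B_1/{\sim}$, in any order, followed by the same for $B_2$, and so on. A probe in $\bar c$ and a listing is \emph{invariant} if its value does not change when entries of the listing are replaced by equivalent ones.

\begin{lemma}\label{lem:list}
Let a short strategy have as constants $\bar c$ and a listing, and let it ask only invariant probes. Then a short strategy with constants $\bar c$ obtains the output that the first one gives on some listing.
\end{lemma}

\begin{proof}
The number $n_j=|B_j/{\sim}|$ is the largest $n$ for which the number of $n$-tuples of pairwise inequivalent elements of $B_j$ is nonzero modulo $p$. So we can find it. The group $S=\prod_j\operatorname{Sym}(n_j)$ permutes positions. It acts freely and transitively, on the right, on listings up to equivalence, which we denote by $\rho$. Each $\rho$ has the same number $\nu$ of representatives. Since $p>2q$, both $\nu$ and $|S|$ are units modulo $p$. One probe counts the listings, and so gives $\nu$ modulo $p$.

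\emph{Forms.} Let $F_1,\dots,F_t$ be invariant probes. A \emph{form} with a bit string $y$ as parameter is an expression
\[
\Psi(\rho,y)=\sum_wc(y,w)\prod_{j=1}^dF_{i_j}\big(\rho\,\tau_j(y,w)\big),
\]
where $c$ and the $\tau_j$ are circuits with values in $\F_p$ and $S$. The indices $i_j$ do not depend on $y$ or $w$. The \emph{degree} is the vector recording how often each $F_i$ occurs. We may multiply forms, sum over parameters, and add forms of equal degree.

For a form without parameters, $\sum_\rho\Psi(\rho)$ costs one probe. To see this, sum $\prod_jF_{i_j}(\rho_j)$ over $d+1$ listings $\rho,\rho_1,\dots,\rho_d$. The values of $P$ show whether these tuples are listings, and they determine the $\sigma_j\in S$ with $\rho_j=\rho\sigma_j$. So $h$ can supply the weight $\sum_wc(w)[\tau_j(w)=\sigma_j\text{ for all }j]$. The result is $\nu^{d+1}\sum_\rho\Psi(\rho)$.

\emph{Quantifiers.} Let $\Psi(\rho,y,w)$ be a form, where $y$ and $w$ encode a bounded number of elements of $S$. For a vector $u$ over $\F_p$ put $\Psi_u=\sum_w\big(\prod_ju_j^{w_j}\big)\Psi$. If $\Psi\ne0$ for some $w$, this is a nonzero polynomial in $u$ of degree $q^{O(1)}$. It is then nonzero at a random $u$ with probability at least $1/2$.

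There are $2^{q^{O(1)}}$ choices of the candidate, $\bar c$, $\rho$ and $y$. Hence one list of $q^{O(1)}<p$ vectors $u$ contains a successful vector for each of them. Summing over this list, we obtain the form
\begin{equation}\label{eq:exists}
\Big(\sum_u\Psi_u^{\,p-1}\Big)^{p-1}=[\,\Psi\neq0\text{ for some }w\,].
\end{equation}

Apply this to $\Psi=F_i(\rho\tau)$, quantifying over $\tau\in S$. We get a form $U_i$ of degree $(p-1)^2$ in $F_i$. It is constantly $0$ if $F_i$ is identically zero, and constantly $1$ otherwise. One probe tells which, and we disregard the $F_i$ that are zero.

The statement $F_i(\rho\sigma)\ne cF_i(\rho\sigma')$ is expressed by the $(p-1)^2$-th power of the difference. Conditions on the parameters alone are forms of degree zero. Conjunction is multiplication, and \eqref{eq:exists} gives existential quantification. All resulting degrees are multiples of $(p-1)^2$. So we can also form the negation $1-\Psi$, writing $1$ as a product of the $U_i$ of the same degree as $\Psi$. Thus a formula of bounded depth in these statements, with unbounded fan-in and with quantifiers over $S$, is expressed by a form of size polynomial in its length and $p$.

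\emph{A canonical coset.} Order $S$ and $\F_p$ by their encodings. The $i$-th \emph{table} of $\rho$ is the function $\tau\mapsto F_i(\rho\tau)$, divided by its first nonzero value. Let $T_t$ be the set of $\rho$ for which the concatenation of the tables $1,\dots,t$ is lexicographically least. The entries of the tables are defined by formulas of bounded depth. So is membership in $T_t$: for every $\sigma$, at the first position where the tables of $\rho$ and $\rho\sigma$ differ, if there is one, the entry for $\rho$ is smaller.

For $\rho\in T_t$ we have $T_t=\rho K$. Here $K$ consists of the $\kappa\in S$ for which there are scalars $\chi_i(\kappa)\neq0$ with
\[
F_i(\rho\kappa\tau)=\chi_i(\kappa)F_i(\rho\tau)\qquad\text{for all }i\text{ and all }\tau\in S .
\]
Then $K$ is a subgroup and the $\chi_i$ are homomorphisms. They depend only on the common tables of $T_t$.

Any statement of bounded depth about these tables is decided by one probe, since its sum over $T_t$ is either $0$ or the unit $|K|$. So we can find generators of $K$ bit by bit: for each pair of positions $j,j'$, find an element of $K$, if there is one, that fixes all positions before $j$ and sends $j$ to $j'$. We can also find the values of the $\chi_i$ on these generators.

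Each $F_i$ vanishes either everywhere or nowhere on $T_t$, and we can tell which. The value vectors of the nonvanishing $F_i$ form a coset of the known group $\{(\chi_i(\kappa))_i:\kappa\in K\}$. Take at most $t$ monomials $\prod_iF_i^{e_i}$, with $0\le e_i<p-1$, that generate the annihilator of this group. They are constant on $T_t$, so summing them over $T_t$ gives their values. These values determine the coset. We have thus determined the set
\begin{equation}\label{eq:values}
\{(F_1(\rho),\dots,F_t(\rho)):\rho\in T_t\}.
\end{equation}

\emph{Simulation.} Start with $T_0$ the set of all $\rho$, and append each probe that the strategy asks to the list $F_1,F_2,\dots$. Then $T_t\subseteq T_{t-1}$, and the groups $K$ show whether equality holds. If it does, use \eqref{eq:values} to give an answer such that all answers of the current run are correct for some $\rho\in T_t$. If it does not, restart the strategy, but keep the list.

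Each restart at least halves $|K|$, so there are at most $\log_2|S|$ restarts. The last run is a true run on some listing.
\end{proof}

In both lemmas, the new probes refer to $\bar c$ only through the old probes and the conditions defining the $B_j$. So if $\bar c$ itself contains a listing, in which those probes and conditions are invariant, the new probes are invariant in it too. This lets us nest the lemmas.

\paragraph*{Covering a cell}
The next lemma is the usual argument with a maximal dissociated set. It is the reason for taking $k$ of order $\log q$.

\begin{lemma}\label{lem:cover}
Let $C$ be a cell and $x_0,\dots,x_k\in C$. For $A\subseteq\{1,\dots,k\}$, put $u^A_i=x_i$ if $i\in A$ and $u^A_i=x_0$ otherwise. Let $B_A=\{y\in C:\ip{y;\bar u^A}\neq0\}$. Then $M$ is positive on $B_A\times B_A$, and the classes it defines on $B_A$ are the pairs $\{y,-y\}$. For some choice of $x_0,\dots,x_k$, the sets $B_A$ cover $C$.
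\end{lemma}

\begin{proof}
Up to signs, $\bar u^A$ is one of the tuples in the sum defining $M$, which gives positivity.

Let $s_y$ be the vector of signs of the row $y$ on the common support of the rows in $C$. The weights $\pi_z=\alpha_z|\beta(y,z)|^{k+1}$ on this support do not depend on $y\in C$. If $y\sim y'$, then $\ip{y;\bar u}^2=\ip{y';\bar u}^2$ for all $\bar u$. Take $\bar u=(y,\dots,y)$. Since $k$ is odd, we get $|\sum_z\pi_zs_y(z)s_{y'}(z)|=\sum_z\pi_z$, and so $y'=\pm y$. The converse is clear.

Fix $x_0$ and put $t_y=s_{x_0}s_y$. Then
\[
\ip{y;\bar u^A}=\sum_z\pi_z\,t_y(z)\prod_{i\in A}t_{x_i}(z).
\]
Choose $x_1,\dots,x_d$ with $d$ maximal such that every nonempty product of the $t_{x_i}$ has $\pi$-mean zero. The $2^d$ products are then pairwise orthogonal, so $d\le\log_2q\le k$. Put $x_i=x_0$ for $i>d$. An element $y\in C$ outside all the $B_A$ could be taken as $x_{d+1}$, contrary to maximality.
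\end{proof}

\paragraph*{Learning a component}
Take constants $c_0,c_1\in X$, and report failure if $\beta(c_0,c_1)=0$. Otherwise they belong to one component. Let $Y\subseteq X$ be the set of its signed rows. The sets $\{y:N(c_i,y)\ne0\}$ for $i=0,1$ are equal or disjoint, and their union is $Y$. If they are equal, keep one of them.

Take as further constants a listing of these sets for $P=N$. It numbers the cells $C_1,\dots,C_m$ of $Y$ and makes $y\in C_i$ a visible condition. We use the listing only through these conditions, and to read the constant value of $|\beta|$ on each $C_i\times C_j$. So all our probes are invariant.

For a set $\mathcal B$ of pairs $(i,j)$, let $\mathbf Y_{\mathcal B}$ be the structure on $Y$ consisting of the numbered cells, the functions $a$ and $o$, and the restrictions of $\sgn\beta$ to $C_i\times C_j$ for $(i,j)\in\mathcal B$. The sums of monomials in $a$ and $o$ over each cell determine $\mathbf Y_\emptyset$ up to isomorphism.

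\begin{claim}\label{cl:step}
Given a structure $\mathbf A\cong\mathbf Y_{\mathcal B}$ and a pair $(i,j)$, a short strategy with these constants finds a structure isomorphic to $\mathbf Y_{\mathcal B\cup\{(i,j)\}}$.
\end{claim}

\begin{proof}
Take $k+1$ additional constants for each of $C_i$ and $C_j$, and report failure if they do not lie in these cells. They define at most $2^{k+1}\le8q$ sets $B_A$ as in Lemma \ref{lem:cover}. Take also a listing of these sets for $P=M$.

For an entry $y$ that belongs to $B_A$, put $\hat y=\sgn\ip{y;\bar u^A}\cdot y$. This is unchanged when $y$ is negated. Since probes are even or odd in each variable, the value of a probe at elements $\pm\hat y$ is given by an invariant probe. Use $\delta$ to discard repetitions among the $\pm\hat y$. If fewer than $|C_i\cup C_j|$ remain, report failure. Otherwise we have constants $e_1,\dots,e_n$ that enumerate $C_i\cup C_j$.

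We find $b_1,\dots,b_n$ in $\mathbf A$ with $(\mathbf A,\bar b)\cong(\mathbf Y_{\mathcal B},\bar e)$, one entry at a time. At each step there are at most $2q$ choices of a new element in the right cell, and one of them is correct. It is enough to separate by a probe any two choices $\bar b,\bar b'$ that are not related by an automorphism of $\mathbf A$. Indeed, evaluating that probe at the corresponding prefix of $\bar e$ eliminates at least one of them, and never a correct one.

For this we use Lov\'asz's counting argument \cite{Lov67} modulo $p$. For an injective tuple $\bar x$ in the same cells as $\bar b$, count the automorphisms of $\mathbf A$ that take $\bar b$ to $\bar x$. This is a sum over cell-preserving maps $z$. The summand is a product of factors $1-[z_u=z_v]$ and of interpolation polynomials in the functions of the structure. Expand, and remove the equalities by substitution. Terms that equate two entries of $\bar x$ vanish. We obtain a linear combination of probes of polynomial size that use only $\mathbf Y_{\mathcal B}$. The count is $0$ at $\bar b'$. At $\bar b$ it is the order of a permutation group of degree less than $p$, so it is nonzero modulo $p$. Hence one of the probes separates $\bar b$ from $\bar b'$.

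Finally, ask for $\sgn\beta(e_u,e_v)$ for all $e_u\in C_i$ and $e_v\in C_j$, and enter these signs in $\mathbf A$ at $(b_u,b_v)$. Every output other than failure is correct. Remove the additional listing by Lemma \ref{lem:list}, and then the $2k+2$ additional constants by Lemma \ref{lem:few}. By Lemma \ref{lem:cover}, some choice of these constants does not fail.
\end{proof}

Apply Claim \ref{cl:step} to all pairs $(i,j)$ in turn. Only the explicit structure $\mathbf A$ passes from one step to the next, so the sizes of the probes do not accumulate. At the end we know $(Y,\beta,a,o)$, and hence the component, up to isomorphism.

Now remove the listing of the cells by Lemma \ref{lem:list}, and $c_0,c_1$ by Lemma \ref{lem:few}. For each isomorphism type of component we obtain the number of pairs $(c_0,c_1)$ with $\beta(c_0,c_1)\neq0$ in components of that type. Dividing by the number of such pairs in one copy gives its multiplicity. The two lemmas have been nested to depth four, so the resulting strategy is short. It has no constants, and it is the decision tree of Theorem \ref{th:tree}. \qed

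\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem \ref{th:main}]
Flat targets are covered by Proposition \ref{prop:flat}. For the others, we apply Lemma \ref{lem:select} with the closed probes of size at most $Q$ as questions. By Theorem \ref{th:tree}, two candidates are distinguishable exactly when they are not isomorphic.

To check the hypothesis of the lemma, take any set $\mathcal V$ of candidates. Walk down the decision tree, always following an answer that is most common in the whole of $\mathcal V$. Let $m$ be the largest number of members of $\mathcal V$ that disagree with one of these answers. At most $Qm$ members leave the path, and the others are isomorphic to each other. So there are at most $2Qm|\mathcal V|$ distinguishable ordered pairs. A probe attaining $m$ separates every member from at least $m$ others. It therefore separates at least a fraction $1/(2Q)$ of those pairs.

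Theorem \ref{th:eval} answers the questions, and Theorem \ref{th:oracle} supplies the $\sP$ oracle. The total time is polynomial in $p$, $q$ and $L$, which is $q^{O(\log q)}L^{O(1)}$.
\end{proof}

\section{Conclusion and future work}\label{sec:conc}

Every partition function with positive rational vertex weights and arbitrary rational edge weights can be learned from value queries in deterministic quasi-polynomial time. Rigidity plays no role.

This falls short of the question in \cite{LM} in two respects. First, the time is not polynomial. The loss comes from the $O(\log q)$ vertices fixed in Lemma \ref{lem:cover} and in Proposition \ref{prop:flat}, and we do not know whether it is necessary. Second, the proof reduces weights modulo primes, so it does not apply to arbitrary real weights in the Blum--Shub--Smale model.

We also leave open negative vertex weights, directed targets and edge-coloring models. Our proof uses both the positivity of $\alpha$ and the symmetry of $\beta$ to construct the gadgets $N$ and $M$.

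\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:profile}}

First let $\bar y$ be empty, so that a profile is a value vector. Since $\alpha$ is positive, the values of $g_t$ are the roots of the minimal recurrence of the sequence $\sum_{\bar x}\alpha_{\bar x}g_t^i$, $i\ge0$. This is Prony's method. The recurrence has order at most $q^j$ and rational roots, so the first $2q^j$ terms suffice to find them.

Suppose we know the value vectors of $g_1,\dots,g_{t-1}$, and at most $q^j$ monomials in these gadgets that span their indicators. Multiply the monomials by $g_t^i$ for $0\le i<q^j$. The products span the indicator of each old vector combined with each value of $g_t$. Querying them gives the weight of each combination, and the combinations of positive weight are those that occur. Keep at most $q^j$ products that form a basis for the functions on these combinations. The indicators are obtained by inverting the matrix of their values, so all coefficients have polynomial length.

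In general, apply this first to all $j$ variables. Summing the resulting monomials over $\bar y$ gives gadgets in $\bar x$, and the entries of a profile are known linear combinations of them. Apply the first case to these gadgets. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

In a flat target, the rows of $|\beta|$ on one side are proportional, and their support is the opposite side. If $\ip{z,z'}\ne0$, then $z$ and $z'$ have proportional rows in $R_2$. This forces equality in the Cauchy--Schwarz inequality, so their rows in $\beta$ are proportional too.

Fix $z_0$ on a side, and draw $y$ with probability proportional to $\alpha_y\beta(y,z_0)^2$. Let $z\neq z'$ lie on the side of $z_0$. If their rows are orthogonal, then $\beta(y,z)$ and $\beta(y,z')$ have opposite signs with probability $1/2$. If their rows are proportional, the two numbers always differ. So some $2\lceil\log_2q\rceil$ vertices separate all pairs on this side. Every component therefore has a tuple $\bar x$ of length $4\lceil\log_2q\rceil$ for which its vertices $z$ have distinct nonzero \emph{codes} $(\beta(x_i,z))_i$.

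Compute the profiles of all tuples $\bar x$ of this length, with respect to the codes of two vertices $z,z'$ and the value $\beta(z,z')$. Drop the entries in which both codes are zero. Keep a profile if the codes determine $\beta(z,z')$, this value is $0$ when exactly one code is zero, and the resulting graph on the nonzero codes is connected.

For such a profile, the vertices with nonzero codes form a component $H_0$, which contains $\bar x$. Their codes are distinct because $H$ is twin-free. The profile gives the edge weights of $H_0$, and its marginals divided by $\Hom(K_1,H)$ give the vertex weights. Every component appears in this way.

Knowing $H_0$, we compute the profiles of all its tuples by enumeration. This tells us which profiles describe the same isomorphism type. The multiplicity of $H_0$ is the weight of the tuples with a given such profile in $H$, divided by their weight in $H_0$. \qed

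\subsection{Proof of Lemma \ref{lem:select}}

Consider the number of strings of polynomial length that satisfy a conjunction of polynomially many conditions. Each condition is either decidable in polynomial time, or an equation or disequation modulo $r$ between answers and constants. Replace the indicators of the latter conditions by polynomials, using \eqref{eq:amp} with $r^e$ larger than the number of strings. The resulting sum is a $\mathrm{GapP}$ value, since $\mathrm{GapP}$ is closed under differences, exponential sums and polynomial products \cite{FFK}. The $\sP$ oracle computes it, and its residue modulo $r^e$ is the required number.

The sum of $\operatorname{sep}(y)^n$ over all $y$ with a given prefix is such a number. So \textsf{choose question} runs in polynomial time. It returns $y$ with $\operatorname{sep}(y)^n\ge2^{-n}\max_{y'}\operatorname{sep}(y')^n$, so $\operatorname{sep}(y)$ is at least half the maximum. Whatever the answer, at least a fraction $1/(2n)$ of the distinguishable pairs leaves $\mathcal V$. After $O(n^2)$ rounds none remain, which we recognize because $\operatorname{sep}(y)=0$. The target is still in $\mathcal V$, and we find a member of $\mathcal V$ bit by bit with the same counts. \qed

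\end{document}
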